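\documentclass[journal]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Csym}{C_{\text{sym}}}
\newcommand{\Rout}{\mathcal{R}_{\text{out}}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Capacity Region of the Restricted Two-Way Relay Channel with a Nearly Deterministic Uplink Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the restricted two-way relay channel (TWRC), two users exchange messages through a relay and do not adapt their transmissions to what they receive. If the uplink is deterministic, the cut-set bound is known to be the capacity region for every downlink. We show that no algorithm, given a restricted TWRC with finite alphabets and rational transition probabilities, can decide whether the cut-set bound is tight or compute the equal-rate capacity to a prescribed accuracy. This holds even if the downlink is noiseless, the only uplink noise is independent erasure of output bits, and the uplink agrees with a deterministic channel with probability at least $1-\rho$, for any fixed $\rho>0$. Without the last condition, no algorithm approximates the equal-rate capacity to within any fixed number of bits. The alphabet sizes are part of the input.
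\end{abstract}

\section{Introduction}

The two-way relay channel (TWRC)~\cite{wu} has two users who want each other's messages and have no direct link. They reach a relay over a multiple-access {\em uplink}, and the relay reaches them over a broadcast {\em downlink}. The channel is {\em restricted} if each user's input depends on its own message alone.

The capacity region has been determined for binary and finite-field adder channels~\cite{nam08,ong11} and for linear deterministic channels~\cite{avestimehr}, and to within half a bit for Gaussian channels~\cite{nam10}. Ong and Johnson~\cite{ong12} removed the linearity assumption. They solved the restricted TWRC with any deterministic uplink and any downlink, and later extended this to more users~\cite{ongmulti}. In each of the exact results the answer is the cut-set bound. Two questions follow. For which other channels is this bound tight, and what is the capacity region when it is not?

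We prove that neither question has an algorithmic answer, already for the mirror image of the model in~\cite{ong12}: the downlink is noiseless and the noise is in the uplink. The uplink can be taken to be a deterministic function followed by independent erasures, and to be as close to deterministic as we please. In particular, the restricted TWRC has no single-letter or finite-letter capacity formula with computable cardinality bounds.

Undecidability is known for network coding~\cite{li}. Wydaeghe~\cite{wydaeghe} proved that capacity is uncomputable, and that tightness of the cut-set bound is undecidable, for Gaussian networks with many relays. He also reports results of Peng and others on the discrete relay and interference channels. These do not cover the restricted TWRC. It has no direct link, so its one-way capacity is the smaller of two point-to-point capacities. The work closest to ours in method is that of Xiao~\cite{xiao} on quantum capacity. Like us, he starts from tests on finite permutations~\cite{bclv,bcv} and recovers permutations from entropies of sampled outputs.

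Our argument uses a feature of the TWRC. To fill the downlink with information useful to both users, the relay must decode a function of their codewords. In our channel this forces the sum of the two independent codewords to have almost the same entropy as each of them. The polynomial Freiman--Ruzsa theorem~\cite{ggmt} then makes the codebooks almost linear, and the erasures make the relevant linear map almost a permutation. The permutation defines a bipartite graph on the channel uses, and the rate counts the four-cycles of this graph. The largest possible density of four-cycles turns out to be uncomputable.

We state the theorem and build the channel in Section~\ref{sec:main}. Achievability is proved in Section~\ref{sec:ach}, and the converse, which covers all block codes, in Section~\ref{sec:conv}.

\section{Channel Model}

Nodes 1 and 2 are the users and node 0 is the relay. Node $i$ has input $X_i$ and output $Y_i$. The channel is memoryless, with law $p^*(y_0|x_1,x_2)p^*(y_1,y_2|x_0)$. All alphabets are finite, all transition probabilities are rational, and an algorithm is given the channel as a table. Logarithms are to base two, and $h_2$ is the binary entropy function.

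In a code of length $n$, the users have independent uniform messages $W_1$ and $W_2$, and user $i$ sends a codeword determined by $W_i$. The relay's input at time $t$ is a function of its outputs before time $t$. Each user estimates the other's message from its own message and its $n$ outputs. A pair $(R_1,R_2)$ is achievable if there are codes with $n\to\infty$, at least $2^{nR_i}$ messages for user $i$, and vanishing average error probability. The capacity region $\mathcal{C}$ is the closure of the set of achievable pairs, and the {\em equal-rate capacity} is $\Csym\triangleq\max\{R:(R,R)\in\mathcal{C}\}$.

The downlink is {\em noiseless} if $Y_1=Y_2=X_0$. We then write $R_0\triangleq\log|\mathcal{X}_0|$.

\section{Capacity Outer Bound and Other Known Results}

Let $\mathcal{R}_1$ be the set of nonnegative pairs with $R_1\le I(X_1;Y_0|X_2)$ and $R_2\le I(X_2;Y_0|X_1)$ for some $p(x_1)p(x_2)$. Let $\mathcal{R}_2$ be the set of those with $R_1\le I(X_0;Y_2)$ and $R_2\le I(X_0;Y_1)$ for some $p(x_0)$. The cut-set bound, due to Fong and Yeung (see~\cite[Lemma 1]{ong12}), is as follows.

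\begin{lemma}
$\mathcal{C}\subseteq\Rout\triangleq\mathsf{Conv}(\mathcal{R}_1)\cap\mathcal{R}_2$.
\end{lemma}

A {\em test} consists of a finite subset $\Omega$ of a finitely generated free group and a family $\mathcal{F}$ of subsets of $\Omega$. When the group acts on a set, a point $x$ {\em passes} if $\{w\in\Omega:wx=x\}\in\mathcal{F}$. Our source of undecidability is the following theorem of Bowen, Chapman, Lubotzky and Vidick.

\begin{lemma}[\cite{bclv,bcv}]\label{lem:bcv}
From a Turing machine one can compute a test and a rational $\lambda>0$ with these properties. If the machine halts, there is an action on a nonempty finite set in which every point passes. If it does not, then in every such action a fraction at least $\lambda$ of the points fail.
\end{lemma}

This combines Theorems 7.3 and 7.4 of~\cite{bclv}; the latter is proved in~\cite{bcv}. The tests there draw one of finitely many challenges at random. We let a point pass if it meets every challenge of positive probability.

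For independent random vectors over $\F_2$, put $d[X;X']\triangleq H(X+X')-\frac12H(X)-\frac12H(X')$. Gowers, Green, Manners and Tao proved the following.

\begin{lemma}[{\cite[Theorem 1.8]{ggmt}}]\label{lem:pfr}
For any $X_1,X_2$ in $\F_2^k$ there is a subspace $\mathcal{H}$ whose uniform distribution $U_{\mathcal{H}}$ satisfies $d[X_i;U_{\mathcal{H}}]\le6\,d[X_1;X_2]$ for $i=1,2$.
\end{lemma}

We also use a form of Shearer's inequality~\cite{shearer}. Let $Y\in\F_2^m$, and let $\alpha$ be a random set of coordinates, independent of $(Y,U)$, that contains each coordinate with probability at most $\theta$. Then
\begin{equation}\label{eq:shearer}
\E_\alpha\big[|\alpha|-H(Y_\alpha|U)\big]\le\theta\big(m-H(Y|U)\big).
\end{equation}
Indeed, the bracket is at most $\sum_{j\in\alpha}(1-H(Y_j|Y^{j-1},U))$, and these terms are nonnegative.

\section{The Capacity of the TWRC with a Nearly Deterministic Uplink}\label{sec:main}

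For $\rho>0$, consider restricted TWRCs with the following properties.
\begin{itemize}
\item[P1] The downlink is noiseless.
\item[P2] $Y_0$ is obtained from a binary vector $f(X_1,X_2)$ by erasing its bits independently, with probabilities that depend only on the position of the bit.
\item[P3] For some function $f_0$, $p^*(f_0(x_1,x_2)|x_1,x_2)\ge1-\rho$ for all $x_1,x_2$.
\item[P4] $\Rout=[0,R_0]^2$.
\end{itemize}

\begin{theorem}\label{thm}
Given a rational $\rho>0$ and a Turing machine, one can compute a finite list of restricted TWRCs satisfying P1--P4, and a rational $\delta>0$, such that:
\begin{enumerate}
\item if the machine halts, then $\mathcal{C}=\Rout$ for at least one channel in the list;
\item if it does not halt, then $\Csym\le R_0-\delta$ for every channel in the list.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Fix $\rho>0$ and $t>0$.
\begin{enumerate}
\item For channels satisfying P1--P4, it is undecidable whether $\mathcal{C}=\Rout$.
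\item No algorithm lists, for every channel satisfying P1--P4, rational upper bounds on $\Csym$ whose infimum is $\Csym$. In particular, none computes $\Csym$ to a prescribed accuracy.
\item No algorithm estimates $\Csym$ to within $t$ bits for every channel satisfying P1, P2 and P4.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The first claim is immediate. An algorithm as in the second claim would eventually certify $\Csym<R_0$ for the whole list exactly when the machine does not halt. But the non-halting machines cannot be enumerated.

For the third claim, replace each channel by $\ell>4t/\delta$ parallel copies of itself. This multiplies $R_0$ and $\Csym$ by $\ell$, since a fixed extra delay at the relay costs no rate when the users do not adapt. The two cases then differ by more than $4t$.
\end{IEEEproof}

\begin{remark}
A single-letter or finite-letter formula maximizes $R$ under finitely many non-strict linear inequalities in $R$ and entropies, over the joint laws of finitely many channel uses and auxiliary variables. If the inequalities and the cardinality bounds are computable from the channel, a search over finer and finer grids gives upper bounds that converge to this maximum. So Corollary~\ref{cor} excludes all such formulas.
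\end{remark}

\subsection{Squares in Tile Systems}

A {\em tile system} $\mathcal{T}$ is a finite list of left tiles and right tiles. Each tile has one or more {\em ports}, of distinct colors from $\{1,2,\dotsc\}$. We require that
\begin{itemize}
\item[T1] each color occurs on equally many left and right ports;
\item[T2] a left tile and a right tile share at most one color.
\end{itemize}
An {\em $n$-assembly} takes $n$ copies of the list and joins the left ports bijectively to right ports of the same color. By T2 the result is a simple bipartite graph on the tiles. We call its four-cycles {\em squares}. Let $s(\mathcal{T})$ be the supremum, over all $n$ and all $n$-assemblies, of the number of squares divided by $n$.

\begin{lemma}\label{lem:tiles}
From a Turing machine one can compute a finite list of pairs $(\mathcal{T},b)$, with $b$ an integer, such that $s(\mathcal{T})>b+1$ for some pair if the machine halts, and $s(\mathcal{T})<b-1$ for every pair otherwise.
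\end{lemma}

The proof is in Appendix~\ref{app:tiles}.

\subsection{The Channel of a Tile System}

Fix $(\mathcal{T},b)$. Replace each port of color $k$ by a set of $10^k$ {\em wires}. By T1, the two sides have the same number $P$ of ports and the same number $N$ of wires. A {\em check} is a set of wires of one of the following kinds, on either side.
\begin{center}
\begin{tabular}{lcc}
check & order & probability\\ \hline
{\em singleton}: one wire & $1$ & $\epsilon$\\
{\em corner}: two ports of one tile & $3$ & $\epsilon^3$\\
{\em port check}: one port & $6$ & $\Lambda\epsilon^6$
\end{tabular}
\end{center}
Let $\Delta$ be $N$ times the number of checks, and put $\Lambda\triangleq\max\{9\Delta^3,|b|+1\}$.

Next we choose a small rational $\epsilon$, then a small rational $\delta$, and then a large integer $L\ge N$. Each must satisfy finitely many inequalities that arise below, with constants computable from $\mathcal{T}$, $b$, $\rho$ and the earlier choices. In particular, $\epsilon\le1/8$, $6\Delta\Lambda\epsilon\le1$ and $\Delta\epsilon\le\rho$. The symbols $\kappa_1,\kappa_2,\dotsc$ denote constants computable from $(\mathcal{T},b)$ alone.

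Let $q=2^L$. User $i$ has input
\begin{equation*}
X_i=(Z_i,A_i,B_i)\in\F_q^2\times\F_2^N\times\F_2^N,\quad Z_i=(Z_i',Z_i'').
\end{equation*}
The coordinates of $A_i$ are indexed by the left wires and those of $B_i$ by the right wires. Put
\begin{equation*}
Z\triangleq Z_1+Z_2,\quad V\triangleq(A,B)\triangleq(A_1+A_2,\,B_1+B_2).
\end{equation*}
Let $K\in\F_2^N$ be the first $N$ coordinates of the product $Z_1'Z_2''$ in a fixed basis of $\F_q$ over $\F_2$. The relay always receives
\begin{equation}
G\triangleq(Z,\;A_1+B_2+K).
\end{equation}
In addition, each check is {\em seen} independently with the probability in the table. The relay receives the parity of $V$ on each seen check and an erasure for each other check. We write $T$ for the set of seen checks and $S$ for their parities, so $Y_0=(G,T,S)$.

Define
\begin{equation}\label{eq:r}
r\triangleq\epsilon^2N+\epsilon^{12}(\Lambda^2P+b),\qquad R^*\triangleq2L+N+r,
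\end{equation}
and note that $\Lambda^2P+b\ge1$. The downlink is noiseless with $|\mathcal{X}_0|=\lceil2^{R^*}\rceil$. For large $L$,
\begin{equation}\label{eq:R0}
R^*\le R_0\le R^*+\epsilon^{13}.
\end{equation}

Properties P1 and P2 are clear. P3 holds because no check is seen with probability at least $1-\Delta\epsilon$. Given $X_2$, the value $G$ is equivalent to $(Z_1,A_1)$, and the right singletons reveal bits of $B_1$. So uniform inputs give $I(X_1;Y_0|X_2)\ge2L+N+\epsilon N$, which exceeds $R_0$ for small $\epsilon$. The same holds for user 2, and P4 follows.

Over $n$ channel uses there are $m\triangleq Nn$ wires on each side. A bijection $\pi$ between the left and right wires identifies every check with a vector in $\F_2^m$. Let $\mathcal{A}_T$ and $\mathcal{B}_T$ be the spans of the seen left checks and the seen right checks, and put
\begin{equation}
\nu(\pi)\triangleq\E\dim(\mathcal{A}_T\cap\mathcal{B}_T).
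\end{equation}

\begin{lemma}\label{lem:count}
For every $n$ and $\pi$,
\begin{equation}\label{eq:nuup}
\nu(\pi)/n\le\epsilon^2N+\epsilon^{12}\big(\Lambda^2P+s(\mathcal{T})\big)+\kappa_1\epsilon^{13}.
\end{equation}
If $\pi$ maps ports onto ports according to an $n$-assembly with $ns'$ squares, then
\begin{equation}\label{eq:nulow}
\nu(\pi)/n\ge\epsilon^2N+\epsilon^{12}(\Lambda^2P+s')-\kappa_1\epsilon^{13}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:count}.

\subsection{Proof of Theorem~\ref{thm}}

The next two sections prove the following for the channel just defined.

\begin{lemma}\label{lem:ach}
If $s(\mathcal{T})>b+1$, then $\mathcal{C}=[0,R_0]^2$.
\end{lemma}

\begin{lemma}\label{lem:conv}
If $s(\mathcal{T})<b-1$, then $\Csym\le R_0-\delta$.
\end{lemma}

Build the channel for each pair in Lemma~\ref{lem:tiles}, and take the smallest of the values $\delta$. The two lemmas give Theorem~\ref{thm}. \hfill$\blacksquare$

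\section{Proof of Achievability}\label{sec:ach}

Suppose $s(\mathcal{T})>b+1$. By \eqref{eq:R0} and \eqref{eq:nulow}, for small $\epsilon$ there are $n$ and $\pi$ with $\nu(\pi)/n>R_0-2L-N$. Fix $0<r'<R_0-2L-N$. Group the channel uses into frames of length $n$, and identify the wires of each frame by $\pi$. The relay will decode a sum of linear codewords, as in~\cite{nazer}. A block consists of $k$ frames and is used as follows.
\begin{itemize}
\item The users share a linear code in $\F_2^{mk}$ of dimension $\lfloor nkr'\rfloor$. User $i$ encodes part of its message as a codeword $Q_i$.
\item User 1 fills $Z_1$ and $A_1$ with further message bits and sets $B_1=A_1+Q_1$. User 2 fills $Z_2$ and $B_2$ with message bits and sets $A_2=B_2+Q_2$. Thus $A+B=Q_1+Q_2$.
\item For each $v\in\mathcal{A}_T\cap\mathcal{B}_T$ in each frame, the relay knows $v\cdot A$ and $v\cdot B$. With probability tending to one as $k\to\infty$, this gives $k(\nu(\pi)-o(1))$ independent linear equations on $Q_1+Q_2$. Since $nr'<\nu(\pi)$, a random linear code lets the relay decode $Q_1+Q_2$ reliably.
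\item In the next block the relay broadcasts $G$ and the index of $Q_1+Q_2$. This takes $2L+N+r'<R_0$ bits per use.
\item Each user finds the other's $Z_i$ from $Z$ and computes $K$. User 2 then finds $A_1$ and $Q_1$, and user 1 finds $B_2$ and $Q_2$.
\end{itemize}
Over many blocks, both rates approach $2L+N+r'$. Letting $r'$ increase proves Lemma~\ref{lem:ach}. \hfill$\blacksquare$

\section{Proof of the Converse}\label{sec:conv}

Suppose that $s(\mathcal{T})<b-1$ and $\Csym>R_0-\delta$. Take a code with both rates at least $R_0-\delta$, large length $n$ and small error probability. All variables now denote sequences over the $n$ uses. Write $M$ for the relay's input sequence, and put
\begin{equation*}
U\triangleq(G,M),\qquad\xi\triangleq\epsilon^{13}n.
\end{equation*}

\subsection{Three Basic Estimates}

By Fano's inequality, $I(X_1;M|X_2)$ and $I(X_2;M|X_1)$ are at least $n(R_0-2\delta)$. With $2\delta\le\epsilon^{13}$, we get
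\begin{equation}\label{eq:fano}
H(X_i)\ge I(X_i;M|X_{3-i})\ge nR^*-\xi,\quad i=1,2.
\end{equation}

Since $H(M)\le nR_0$, we also get $H(M|X_1,X_2)\le2\delta n$. The pattern $T$ is independent of the inputs, so $I(T;X_1,X_2,M)\le2\delta n$.

Marton's inequality~\cite{marton} states that a law on $n$ letters at divergence $D$ nats from a product law can be coupled to it so that the expected fraction of differing letters is at most $\sqrt{D/(2n)}$. Apply it to the law of $T$ given $(X_1,X_2,M)$. We obtain a pattern $\tilde T$, distributed as $T$ and independent of $(X_1,X_2,M)$, that differs from $T$ in an expected fraction at most $\sqrt\delta$ of the uses. Let $\tilde S$ be the parities of $V$ on $\tilde T$. Then
\begin{equation*}
H(T,S|\tilde T,\tilde S)\le n\big(h_2(\sqrt\delta)+\sqrt\delta\,\Delta\log3\big)\le\xi
\end{equation*}
for small $\delta$. Recall that $M$ is a function of $(G,T,S)$. From now on we use only $(\tilde T,\tilde S)$ and drop the tildes. Thus $T$ is independent of $(V,U)$, and
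\begin{equation}\label{eq:robust}
H(M|G,T,S)\le\xi.
\end{equation}

The third estimate says that $K$ hides the second component of $G$. It is the only place where we use the nonlinearity of the uplink. It applies by \eqref{eq:fano} and is proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
Let $L$ be large enough in terms of $N$ and $\epsilon$. For all large $n$, any independent $X_1,X_2$ with $H(X_i)\ge2Ln$ satisfy
\begin{equation}\label{eq:key}
I(V;G|Z)\le\xi.
\end{equation}
\end{lemma}

\subsection{The Entropies of $V$ Given $U$}

Put $D_A\triangleq m-H(A|U)$, $D_B\triangleq m-H(B|U)$ and $D\triangleq D_A+D_B$. Given $X_2$, the value $G$ is equivalent to $(Z,A)$. Hence, by \eqref{eq:fano} and \eqref{eq:key},
\begin{align*}
nR^*-\xi&\le H(G|X_2)+H(M|G,X_2)\\
&\le2Ln+H(A|Z)+H(M|G,A)\\
&\le2Ln+\xi+H(A|G)+H(M|G,A)\\
&=2Ln+\xi+H(M|G)+m-D_A.
\end{align*}
The same argument for the other user involves $D_B$. Averaging,
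\begin{equation}\label{eq:Mlow}
H(M|G)\ge nr+D/2-2\xi.
\end{equation}

Let $\alpha$ and $\beta$ contain each left and each right wire independently, with probabilities $p$ and $p'$. Define
\begin{equation*}
\Phi(p,p')\triangleq\E\big[|\alpha|+|\beta|-H(A_\alpha,B_\beta|U)\big],\quad\Phi(p)\triangleq\Phi(p,p).
\end{equation*}
By \eqref{eq:shearer}, $\Phi(\theta p,p')\le\theta\Phi(p,p')+(1-\theta)\Phi(0,p')$ for $\theta\in[0,1]$, and $\Phi(p,0)\le pD_A$. The same holds with the sides exchanged. Thinning both sides in turn gives
\begin{equation}\label{eq:thin}
\Phi(\theta p)\le\theta^2\Phi(p)+\theta pD.
\end{equation}
As $\Phi(1)=2m-H(V|U)\le m+D$, it follows that
\begin{equation}\label{eq:Phiup}
\Phi(\epsilon)\le\epsilon^2m+D/4.
\end{equation}

Split $(T,S)$ into the singletons $(T^0,S^0)$ and the rest $(T^1,S^1)$. Put
\begin{equation}\label{eq:g}
g\triangleq\E\big[\dim\mathcal{A}_T+\dim\mathcal{B}_T-|T^0|\big]-H(S^1|S^0,T,U).
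\end{equation}
The expectation does not depend on an identification of the wires, and it bounds $H(S^1|S^0,T,G)$. So $0\le I(M;S^1|S^0,T,G)\le g$. Similarly, $I(M;S^0|T,G)\le\Phi(\epsilon)$. With \eqref{eq:robust}, we obtain
\begin{align}
H(M|G,T^0,S^0)&\le g+\xi,\label{eq:decode}\\
H(M|G)&\le\Phi(\epsilon)+g+\xi.\label{eq:Mup}
\end{align}
Combining \eqref{eq:r}, \eqref{eq:Mlow}, \eqref{eq:Phiup} and \eqref{eq:Mup},
\begin{equation}\label{eq:glow}
n\epsilon^{12}(\Lambda^2P+b)+D/4\le g+3\xi.
\end{equation}

Our aim is to contradict \eqref{eq:glow}. Put
\begin{equation*}
e\triangleq(g+\xi)/\epsilon^2.
\end{equation*}
All constants in $O(\cdot)$ below are absolute and explicit. By \eqref{eq:glow}, $D=O(g+\xi)$. By \eqref{eq:Mlow} and \eqref{eq:Mup}, $\Phi(\epsilon)\ge\epsilon^2m-g-3\xi$. So \eqref{eq:thin} gives $\Phi(1)\ge m-O(e)$ and $\Phi(1/2)\ge m/4-O(e)$. Therefore
\begin{gather}
H(V|U)=m+O(e),\quad H(M|G)\le nr+O(e),\label{eq:HV}\\
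H(V|U,A)=O(e),\quad H(V|U,B)=O(e).\label{eq:sides}
\end{gather}

From now on, $\alpha$ and $\beta$ are independent uniformly random sets of left and right wires. Their complements $\bar\alpha$ and $\bar\beta$ have the same law. The bound on $\Phi(1/2)$, and \eqref{eq:decode} with $\epsilon\le1/2$, give
\begin{align}
\E\,H(V|U,A_{\bar\alpha},B_{\bar\beta})&\ge m/4-O(e),\label{eq:quarter}\\
\E\,H(M|G,A_{\bar\alpha},B_{\bar\beta})&=O(e).\label{eq:half}
\end{align}

\subsection{The Codebooks Are Almost Linear}

By \eqref{eq:key} and \eqref{eq:HV},
\begin{align*}
H(X_1+X_2)&\le2Ln+H(V|G)+\xi\\
&\le2Ln+H(M|G)+H(V|U)+\xi\\
&\le nR^*+O(e).
\end{align*}
With \eqref{eq:fano}, this means $d[X_1;X_2]=O(e)$. Take $\mathcal{H}$ from Lemma~\ref{lem:pfr}. We have
\begin{equation*}
d[X_i;U_{\mathcal{H}}]=H(X_i\bmod\mathcal{H})+\tfrac12\big(\dim\mathcal{H}-H(X_i)\big)
\end{equation*}
and $H(X_i)\le H(X_i\bmod\mathcal{H})+\dim\mathcal{H}$. So $H(X_i\bmod\mathcal{H})=O(e)$ and $H(X_i)\ge\dim\mathcal{H}-O(e)$. The same two bounds follow for $X_1+X_2=(Z,V)$.

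Let $\mathcal{K}\triangleq\{v:(0,v)\in\mathcal{H}\}$. Given its coset of $\mathcal{H}$, the pair $(Z,V)$ has at most $2^{\dim\mathcal{H}-\dim\mathcal{K}}$ possible values of $Z$, and $Z$ then determines $V\bmod\mathcal{K}$. Using \eqref{eq:key} again,
\begin{equation*}
H(V\bmod\mathcal{K}\,|\,G)=O(e),\quad H(V|G)\ge\dim\mathcal{K}-O(e).
\end{equation*}

For a subspace $E\subseteq\F_2^{2m}$, define
\begin{equation*}
h(E)\triangleq H(V|G,V\bmod E),\quad\phi(E)\triangleq H(M|G,V\bmod E).
\end{equation*}
Both increase with $E$. Within a coset of $\mathcal{K}$, the map $V\mapsto V\bmod E$ takes $|\mathcal{K}|/|\mathcal{K}\cap E|$ values, with fibers of size $|\mathcal{K}\cap E|$. Hence
\begin{equation}\label{eq:h}
h(E)=\dim(\mathcal{K}\cap E)+O(e).
\end{equation}
We need two consequences for subspaces $E,E'\subseteq\mathcal{K}$.

First, let $J=V\bmod E$, $J'=V\bmod E'$ and $J''=(G,V\bmod(E+E'))$. Then
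\begin{equation*}
I(J;J'|J'')=h(E+E')+h(E\cap E')-h(E)-h(E'),
\end{equation*}
which is $O(e)$ by \eqref{eq:h}. Since $I(M;J|J'')\le I(J;J'|J'')+H(M|J',J'')$, we get
\begin{equation}\label{eq:subadd}
\phi(E+E')\le\phi(E)+\phi(E')+O(e).
\end{equation}

Second, let $E_A$ and $E_B$ consist of the vectors of $E$ supported on left wires and on right wires, respectively. Knowing $V\bmod E_A$ is the same as knowing $V\bmod E$ and $B$. So $h(E_A)\le\phi(E)+H(V|U,B)$, and likewise for $E_B$. By \eqref{eq:sides} and \eqref{eq:h},
\begin{equation}\label{eq:onesided}
\dim E_A,\ \dim E_B\le\phi(E)+O(e).
\end{equation}
In particular, $\dim E\le m+\phi(E)+O(e)$.

Let $\mathcal{K}_{\alpha\beta}$ consist of the vectors of $\mathcal{K}$ supported on $\alpha\cup\beta$, and take
\begin{equation*}
E\triangleq\mathcal{K}_{\alpha\beta}+\mathcal{K}_{\alpha\bar\beta}+\mathcal{K}_{\bar\alpha\beta}+\mathcal{K}_{\bar\alpha\bar\beta}.
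\end{equation*}
By \eqref{eq:half} and \eqref{eq:subadd}, $\E\,\phi(E)=O(e)$. By \eqref{eq:quarter} and \eqref{eq:h}, each summand has expected dimension at least $m/4-O(e)$.

The sum is almost direct. Suppose $v_1+v_2+v_3+v_4=0$, with the terms taken from the four summands in order. Then $v_1+v_2$ and $v_3+v_4$ lie in $E_B$. If both vanish, all four terms lie in $E_A$. So the space of such relations has dimension at most $2\dim E_B+4\dim E_A$, and \eqref{eq:onesided} gives $\E\dim E\ge m-O(e)$.

Because $m+\phi(E)-\dim E\ge-O(e)$ always holds, averaging yields a single $E$ with $\phi(E)=O(e)$ and $\dim E\ge m-O(e)$. For this $E$,
\begin{equation*}
H(V\bmod E\,|\,U)\le H(V|U)-h(E)+\phi(E)=O(e).
\end{equation*}
A complement of $E_A+E_B$ in $E$ has codimension $O(e)$ in $E$ and projects injectively to each side. It therefore lies in the graph of an invertible matrix $\Gamma$, and
\begin{equation}\label{eq:Gamma}
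H(B+\Gamma A\,|\,U)=O(e).
\end{equation}

\subsection{The Linear Map Is Almost a Permutation}

Write $\F_2^\alpha$ for the space of vectors supported on $\alpha$. Given $B+\Gamma A$, $A_{\bar\alpha}$ and $B_{\bar\beta}$, the vector $V$ has $|\Gamma\F_2^\alpha\cap\F_2^\beta|$ possible values. So \eqref{eq:quarter} and \eqref{eq:Gamma} give $\E\dim(\Gamma\F_2^\alpha\cap\F_2^\beta)\ge m/4-O(e)$. We apply the next lemma, which is proved in Appendix~\ref{app:rigid}.

\begin{lemma}\label{lem:rigid}
Let $\Gamma$ be an invertible $m\times m$ matrix over $\F_2$ with $\E\dim(\Gamma\F_2^\alpha\cap\F_2^\beta)\ge m/4-\eta$, where $\alpha,\beta$ are independent and uniform. Then $\rank(\Gamma+\pi)=O(\eta)$ for some permutation matrix $\pi$.
\end{lemma}

Thus $H(B+\pi A|U)=O(e)$. With $U'\triangleq(U,B+\pi A)$, it follows that
\begin{equation}\label{eq:Uprime}
H(A|U')\ge m-O(e).
\end{equation}

Identify the wires by $\pi$. Given $U'$, each parity of $V$ is a parity of $A$ plus a known bit. Let $\sigma$ be the set of identified wires covered by a seen singleton. Let $\tau$ be the set of the other wires covered by a seen check. Given $A_\sigma$ and $U'$, the vector $S^1$ is an affine function of $A_\tau$ of rank $\dim(\mathcal{A}_T+\mathcal{B}_T)-|\sigma|$. Therefore
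\begin{multline*}
H(S^1|S^0,T,U)\ge\E\big[\dim(\mathcal{A}_T+\mathcal{B}_T)-|\sigma|\big]\\
-\E\big[|\tau|-H(A_\tau|A_\sigma,U')\big].
\end{multline*}

Given $\sigma$, each remaining wire lies in $\tau$ with probability at most $\Delta\epsilon^3$. By \eqref{eq:shearer} and \eqref{eq:Uprime}, the last expectation is $O(\Delta\epsilon^3e)=O(\Delta\epsilon)(g+\xi)$. Also, $\E[|T^0|-|\sigma|]=\epsilon^2m$. Substituting in \eqref{eq:g},
\begin{equation*}
g\le\nu(\pi)-\epsilon^2m+O(\Delta\epsilon)(g+\xi).
\end{equation*}
Now use \eqref{eq:nuup} and $s(\mathcal{T})<b-1$. For small $\epsilon$ we can solve for $g$, and get
\begin{equation*}
g\le n\epsilon^{12}(\Lambda^2P+b-1)+\kappa_2\xi.
\end{equation*}
This contradicts \eqref{eq:glow} once $(\kappa_2+3)\epsilon<1$, and proves Lemma~\ref{lem:conv}. \hfill$\blacksquare$

\section{The Unrestricted Case and Other Limits}

The converse needs $X_1$ and $X_2$ to be independent, so it says nothing about users who adapt to the downlink. It also needs the nonlinear term $K$, and we do not know whether linear uplinks with erasures are decidable. The alphabets grow with the Turing machine, and we do not exhibit one channel whose capacity is a noncomputable number. Finally, Theorem~\ref{thm} concerns an uplink together with a given downlink. Whether one can recognize the uplinks that meet the cut-set bound for {\em every} downlink, as deterministic uplinks do, remains open.

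\appendices

\section{}\label{app:tiles}

We prove Lemma~\ref{lem:tiles}. Take $(\Omega,\mathcal{F},\lambda)$ from Lemma~\ref{lem:bcv}. Enlarging $\Omega$ and adjusting $\mathcal{F}$, we may assume that $\Omega$ consists of all reduced words of length at most some $k\ge1$. Put $\omega=|\Omega|$.

{\em The tiles.} A {\em chart} is a map $\chi:\Omega\to\{1,\dotsc,\omega^4\}$ with $\{w:\chi(w)=\chi(1)\}\in\mathcal{F}$. Its {\em name} is $\chi(1)$. A {\em star} consists of a chart $\chi$, its center, and a chart $\chi^j$ of name $j$ for each $j\in\chi(\Omega)$. We require $\chi^{\chi(1)}=\chi$ and
\begin{equation}\label{eq:star}
\chi^{\chi(w)}(w')=\chi(w'w)\quad\text{whenever }w,w',w'w\in\Omega.
\end{equation}
Let $t$ be the number of stars.

The colors are the pairs of charts, numbered in any order. A star gives a left tile whose $j$-port has color $(\chi,\chi^j)$, and a right tile whose $j$-port has color $(\chi^j,\chi)$. Both tiles have center $\chi$ and name $\chi(1)$. T2 holds, because two centers determine the only color that can be shared. If a $j$-port is joined to a star tile, that tile has center $\chi^j$ and name $j$.

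Choose an integer $\ell$ with $\lambda\ell\omega^{-7}\ge3t\omega^3+10$. For each assignment of multiplicities to the stars with total between $\ell$ and $\ell+t$, form a tile system $\mathcal{T}$ as follows. Take both tiles of each star with its multiplicity. Then add the least number $u$ of one-port {\em dummy} tiles needed for T1.

A {\em task} of a left star tile consists of two of its ports $j\ne j'$, unordered, and a name $i\ne\chi(1)$ in $\chi^j(\Omega)\cap\chi^{j'}(\Omega)$. It is {\em fulfilled} if these ports lead to star tiles whose $i$-ports lead to one and the same tile. Each fulfilled task determines a square. Each square fulfills exactly two tasks, one at each of its left tiles. Let $a$ be the number of tasks in $\mathcal{T}$, and output $\mathcal{T}$ with
\begin{equation*}
b\triangleq\lfloor(u+a-3t\omega^3)/2\rfloor-2.
\end{equation*}
Call dummy tiles and unfulfilled tasks {\em defects}. An $n$-assembly with $ns'$ squares has $n(u+a-2s')$ defects.

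{\em Halting.} Take an action on $n$ points that all pass. Name the points greedily so that distinct points within distance $4k$ have different names. Give the point $x$ the chart that maps $w$ to the name of $wx$, and the star formed by the charts of the points of $\Omega x$. Join the left tile of $x$ to the right tile of $y$ whenever $y\in\Omega x$. Every task is fulfilled, since two points of equal name in $\Omega y$ and $\Omega y'$, with $y,y'\in\Omega x$, coincide.

Give a star that occurs $n'$ times the multiplicity $\lceil\ell n'/n\rceil$. Then $n$ copies of $\mathcal{T}$ contain $\ell$ copies of the graph just built, with at most $tn$ star tiles left over on each side. Hence $u\le2t\omega$. Join the remaining ports in any way that respects the colors. At most $tn\omega^3$ tasks are unfulfilled. So $u+a-2s(\mathcal{T})\le3t\omega^3$, which gives $s(\mathcal{T})\ge b+2$.

{\em Not halting.} Take any $n$-assembly of any system in the list, and let $\mathcal{X}$ be its set of left star tiles. Call $x\in\mathcal{X}$ {\em $d$-clean} if there is no defect within distance $d$ of it. Let $x$ be $2$-clean with center $\chi$, and let $y_j$ be the tile joined to its $j$-port. For $w\in\Omega$ and $j=\chi(w)$, define $w\cdot x$ as the tile joined to the $j$-port of $y_j$. It has center $\chi^j$, and it equals $x$ exactly when $\chi(w)=\chi(1)$.

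We claim that if $x$ is $4$-clean and $w,w',w'w\in\Omega$, then
\begin{equation}\label{eq:action}
w'\cdot(w\cdot x)=(w'w)\cdot x.
\end{equation}
Put $j=\chi(w)$ and $j'=\chi(w'w)$. By \eqref{eq:star}, the center of $w\cdot x$ maps $w'$ to $j'$. So it suffices to show that $w\cdot x$ is adjacent to $y_{j'}$. This is clear if $j=\chi(1)$ or $j=j'$. Otherwise, \eqref{eq:star} gives $j=\chi^{j'}(w'^{-1})$. So the ports $j,j'$ and the name $j$ form a task of $x$. This task is fulfilled, which gives the adjacency.

By \eqref{eq:action}, the map $x\mapsto z\cdot x$ is injective on $4$-clean tiles for each generator $z$. Extend it to a permutation of $\mathcal{X}$. This defines an action of the free group. If $x$ is $6$-clean, then every $w\cdot x$ is $4$-clean. Induction on the length of $w$, using \eqref{eq:action}, then shows that $wx=w\cdot x$ for all $w\in\Omega$. Hence every $6$-clean tile passes the test.

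At most $\omega^7$ tiles lie within distance $6$ of a given defect, and $|\mathcal{X}|\ge n\ell$. By Lemma~\ref{lem:bcv}, there are at least $n\lambda\ell\omega^{-7}$ defects. So $u+a-2s(\mathcal{T})\ge3t\omega^3+10$, which gives $s(\mathcal{T})<b-1$. \hfill$\blacksquare$

\section{}\label{app:count}

We prove Lemma~\ref{lem:count}. A {\em circuit} is a minimal linearly dependent set of checks. It is {\em mixed} if it has checks on both sides, and its order is the sum of the orders of its checks. Every dependency is a sum of circuits. So $\mathcal{A}_T\cap\mathcal{B}_T$ is spanned by the sums of the left checks of the mixed circuits in $T$, and its dimension is at most their number.

Call two checks adjacent if they share an identified wire. This graph has at most $n\Delta$ vertices and degree at most $\Delta$. Each vertex lies in at most $(3\Delta)^k$ connected sets of size $k$, and circuits are connected. So the expected number of seen circuits of order at least $13$ is at most
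\begin{equation*}
n\Delta\sum_{k\ge1}(3\Delta\Lambda)^k\epsilon^{\max\{k,13\}}\le\kappa_3n\epsilon^{13}.
\end{equation*}
The circuits of singletons are the $m$ identified pairs. They contribute $\epsilon^2m$.

Consider any other mixed circuit of order at most $12$. It has at most nine singletons and at most four other checks. Let $F_A$ and $F_B$ be the sums of these other checks on the left and on the right. Each is a union of at most eight ports, and the two differ in at most nine wires. Their sizes are multiples of ten, hence equal. By decimal expansion, they contain the same number of ports of each color. They are nonempty, since otherwise the circuit would have a dependent subset on one side.

The circuit has an even number of port checks, because $F_A$ and $F_B$ have equally many ports. If it has two, it consists of one left port and one right port that coincide. If it has none, each tile contributes an even number of ports to $F_A$ or $F_B$. By T2, at least two tiles then contribute on each side. So the circuit consists of four corners from four different tiles.

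Call a left port {\em intact} if $\pi$ maps it onto a right port, which then has the same color. Let $z$ left ports be not intact. The port circuits contribute $(nP-z)\Lambda^2\epsilon^{12}$. Each four-corner circuit contributes $\epsilon^{12}$.

If the four left ports of such a circuit are intact, then by T2 it is a square of the partial assembly formed by the intact ports. This partial assembly extends to an $n$-assembly, so there are at most $ns(\mathcal{T})$ such circuits. The other four-corner circuits number at most $z\Delta(3\Delta)^4\le z\Lambda^2$. Adding the contributions proves \eqref{eq:nuup}.

Now let $\pi$ come from an assembly. There are $nP$ port circuits, and each square gives a four-corner circuit. Count such a circuit only if it is seen and no other check adjacent to it is seen. Given the first event, the second has probability at least $1-4\Delta\epsilon$. The counted circuits and the seen pairs of singletons give nonzero vectors of $\mathcal{A}_T\cap\mathcal{B}_T$ with disjoint supports. Since $s'\le\Delta(3\Delta)^4$, this proves \eqref{eq:nulow}. \hfill$\blacksquare$

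\section{}\label{app:key}

We prove Lemma~\ref{lem:key}. The argument is a variant of the inner-product extractor~\cite{chor} that also allows conditioning on $Z_1+Z_2$. It uses a matrix representation in the manner of~\cite{gowers}.

Put $\Xi\triangleq(A_1,B_1,A_2,B_2)$. Then $I(V;G|Z)\le m-H(K|Z,\Xi)$. Given $\Xi$, the vectors $Z_1$ and $Z_2$ are independent, with laws $\mu_1$ and $\mu_2$, say.

The variable $\log(q^{2n}\mu_i(Z_i))$ has mean $2Ln-H(Z_i|\Xi)\le2m$, and its negative part has mean at most $1$. Let $\mathcal{E}$ be the event that it is at most $\gamma n$ for both $i$. By Markov's inequality, $\Pr\{\mathcal{E}^c\}\le6N/\gamma$. Choose $\gamma$, then $0<\eta<1/2$, then $L$, so that
\begin{gather*}
6N^2/\gamma\le\epsilon^{13}/4,\qquad h_2(\eta)+\eta N\le\epsilon^{13}/4,\\
\eta L\ge4\gamma+2N+2.
\end{gather*}
Let $\mu_i'$ be $\mu_i$ with its values above $2^{\gamma n}q^{-2n}$ replaced by zero.

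Consider a character $\chi$ of $\F_2^m$ that is nontrivial on exactly $w$ channel uses. Then $\chi(K)=\psi(Z_1',Z_2'')$, where $\psi(x,y)=\prod_t\psi_t(x_ty_t)$, the product is over these $w$ uses, and each $\psi_t$ is a nontrivial additive character of $\F_q$.

For $u=(u',u'')\in(\F_q^w)^2$, let $\Theta(u)$ be the real $q^w\times q^w$ matrix that maps the basis vector $\mathbf{e}_x$ to $\psi(u',x)\mathbf{e}_{x+u''}$. These matrices are orthogonal to one another in the Frobenius inner product and have squared norm $q^w$. They satisfy $\Theta(u)\Theta(v)=\psi(u',v'')\Theta(u+v)$. For real functions $f_1,f_2$, put
\begin{equation*}
f_3(z)\triangleq\sum_{u+v=z}f_1(u)f_2(v)\psi(u',v'').
\end{equation*}
The matrix $\sum_zf_3(z)\Theta(z)$ is the product of the corresponding matrices for $f_1$ and $f_2$. The Frobenius norm is submultiplicative, so $\|f_3\|_2\le q^{w/2}\|f_1\|_2\|f_2\|_2$. Hence $\|f_3\|_1\le q^{7w/2}\|f_1\|_\infty\|f_2\|_\infty$.

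Apply this to $\mu_1'$ and $\mu_2'$, for each of the $q^{4(n-w)}$ values of $(Z_1,Z_2)$ on the other uses. Summing,
\begin{equation}\label{eq:bias}
\sum_z\Big|\sum_{z_1+z_2=z}\mu_1'(z_1)\mu_2'(z_2)\chi(K)\Big|\le2^{2\gamma n}q^{-w/2}.
\end{equation}

Any law $p$ on $\F_2^m$ satisfies
\begin{equation*}
m-H(p)\le\log\sum_\chi(\E_p\chi)^2\le\log\sum_\chi|\E_p\chi|.
\end{equation*}
Apply this to the law of $K$ given $Z$, $\Xi$ and the event $\mathcal{E}$, and average by Jensen's inequality. There are at most $2^{\xi/4}$ characters with $w\le\eta n$. By \eqref{eq:bias}, the other characters contribute at most $2^{-n}/\Pr\{\mathcal{E}\}\le1$ in total. So
\begin{equation*}
m-H(K|Z,\Xi)\le m\Pr\{\mathcal{E}^c\}+\xi/4+1\le\xi
\end{equation*}
for large $n$. \hfill$\blacksquare$

\section{}\label{app:rigid}

We prove Lemma~\ref{lem:rigid}. For $x\in\F_2^m$, let $D_x$ be the diagonal matrix with diagonal $x$, and let $|x|$ be the Hamming weight. Write $[\cdot,\cdot]$ for the commutator. We start with an elementary fact, related to results on almost invariant subspaces~\cite{kazhdan}.

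{\em Fact: If $\rank[F,D_y]\le k$ for all $y$, then $F$ differs from a diagonal matrix by a matrix of rank at most $3k$.}

To see this, take a largest nonsingular submatrix $F_{IJ}$ with $I\cap J=\emptyset$. Choosing $y$ to be the indicator of $I$ shows that $|I|\le k$. Subtract $F_{\cdot J}F_{IJ}^{-1}F_{I\cdot}$ from $F$. The result vanishes in the rows $I$ and the columns $J$. By maximality, it also vanishes at $(i,j)$ whenever $i\ne j$ and both lie outside $I\cup J$. Its off-diagonal entries are thus confined to the rows $J$ and the columns $I$, which proves the fact.

Put $F_x\triangleq\Gamma D_x\Gamma^{-1}$, and let $x,y$ be the indicators of $\alpha,\beta$. The space $\Gamma\F_2^\alpha\cap\F_2^\beta$, and the three spaces obtained by complementing $\alpha$ or $\beta$, are joint eigenspaces of $F_x$ and $D_y$. The two matrices commute on their direct sum, so $\E\rank[F_x,D_y]\le4\eta$. The commutator is bilinear in $(x,y)$, and any fixed vector is a sum of two uniform vectors. Hence $\rank[F_x,D_y]\le16\eta$ for all $x,y$.

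By the fact, there is a map $f$ with $\rank(F_x+D_{f(x)})=O(\eta)$ for all $x$. Since $F_x$ is linear in $x$, we have $|f(x+y)+f(x)+f(y)|=O(\eta)$ for all $x,y$.

A Boolean function that fails this additivity relation on a fraction $p$ of the pairs $(x,y)$ is within relative distance $p$ of a linear form~\cite{blr,bellare}. Applying this to each coordinate of $f$ gives a matrix $\Psi$ with $\E|f(x)+\Psi x|=O(\eta)$. Writing a fixed $x$ as a sum of two uniform vectors again,
\begin{equation}\label{eq:Psi}
\rank(F_x+D_{\Psi x})=O(\eta)\quad\text{for all }x.
\end{equation}

Let $\wedge$ denote the coordinatewise product. As $F_xF_y=F_{x\wedge y}$, the vector $(\Psi x\wedge\Psi y)+\Psi(x\wedge y)$ has weight $O(\eta)$. A row of $\Psi$ with at least two ones makes its coordinate of this vector a nonzero bilinear form. Such a form equals $1$ with probability at least $1/4$. So there are only $O(\eta)$ such rows.

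Let $x$ be the indicator of the columns that meet no row of weight one. Then $|\Psi x|=O(\eta)$, so $|x|=\rank F_x=O(\eta)$ by \eqref{eq:Psi}. For each other column, choose a row of weight one that meets it. These choices extend to a permutation matrix $\pi$ that agrees with $\Psi$ in all but $O(\eta)$ rows.

Now $D_{\pi x}=\pi D_x\pi^{-1}$, so \eqref{eq:Psi} gives $\rank[\pi^{-1}\Gamma,D_x]=O(\eta)$ for all $x$. By the fact, $\pi^{-1}\Gamma$ is within rank $O(\eta)$ of a diagonal matrix. That matrix has only $O(\eta)$ zeros on its diagonal, because $\Gamma$ is invertible. Hence $\rank(\Gamma+\pi)=O(\eta)$. \hfill$\blacksquare$

\end{document}
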